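\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\good}{\mathbf{good}}
\newcommand{\bad}{\mathbf{bad}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Hankel Approach for Time Bounded Reachability:\\
Quasi-Optimal Reduction of CTMCs\\ and of CTMDPs under a Fixed Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
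\maketitle

\begin{abstract}
Time bounded reachability probabilities of continuous-time Markov chains (CTMCs) and decision processes (CTMDPs) can often be reproduced by a linear system of much smaller order. We determine the best achievable error up to a factor that depends on the order alone.
Fix a timed positional policy, and ask for a linear time-varying system of order $r$ that approximates the reachability probability for all start times and all deadlines. Each instant defines a Hankel matrix, whose columns are the earlier starts and whose rows are the later deadlines. Error $\varepsilon$ is possible only if each of these matrices is entrywise within $\varepsilon$ of rank $r$.
Our main result is a converse: under this condition, a single system of order $r$ has error at most $4(r+1)^2\varepsilon$. The factor is independent of the number of states, the rates, the horizon and the policy, and no dwell time is needed. The result holds for every bounded causal kernel and is a uniform-norm counterpart of the Adamjan--Arov--Krein theorem.
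For a CTMC with stable transient dynamics, the reduced system can be taken time-invariant.
Given the probabilities on a finite grid, we compute a time-varying system of order $r$ within a factor $O(r^9)$ of optimal, up to an additive tolerance, using polynomially many arithmetic operations and semidefinite programs.
Finally, a factor linear in $r$ is unavoidable. If the order may grow polynomially in $r$, the worst factor over all kernels is $\sqrt r$ up to logarithms.
\end{abstract}

\section{Introduction}

Continuous-time Markov chains (CTMCs) describe systems whose transitions occur after exponentially distributed delays. Continuous-time Markov decision processes (CTMDPs) add a controller that selects the rates. Model checking either kind of system rests on \emph{time bounded reachability}, the probability of entering a goal state before a deadline \cite{BHHK}. These probabilities solve a differential equation with one variable per state, so it is natural to look for a smaller equation with nearly the same solution.

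Salamati, Soudjani and Majumdar \cite{SSM} proposed to look among all linear systems, and not only among Markov chains. They project the dynamics onto an invariant subspace and bound the error by a Lyapunov function. For a CTMDP, their bound requires stable modes and a lower bound on the dwell time of the policy. Error bounds for other reductions appear in \cite{MS,HTZ}. Such bounds concern one given reduced system. When the bound is large, we do not learn whether the model resists reduction or the method has missed a good one.

In this paper, we determine how well a given model can be reduced to a given order $r$. Cut the time axis at some instant, and tabulate the reachability probabilities for starts before the cut and deadlines after it. A reduced system carries only $r$ numbers across the cut, so its table has rank at most $r$. Let the \emph{Hankel width} $\wid_r$ be the largest entrywise distance of one of the true tables from rank $r$. It is a lower bound on the least uniform error $\err_r$ of a linear time-varying system of order $r$. We show that it is the only obstruction, up to a polynomial in $r$. The difficulty is that the best approximations at different cuts need not be related. Chaining them incurs a new error at every cut, and there may be infinitely many cuts.

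\paragraph{CTMCs.}
For a CTMC with stable transient dynamics, we prove that there is a stable time-invariant system of order at most $r$ whose error, over all initial states of interest and all deadlines, exceeds $(2r+1)^2\wid_r$ by arbitrarily little (Theorem~\ref{th:ctmc}). It satisfies the projection equation $AP=P\bar A$ of \cite{SSM} up to a defect of rank one. The defect matters: there are chains on which every exact projection to a smaller order has error at least $1$, while order $r$ allows error $3^{-r}$.

\paragraph{CTMDPs.}
Our main result (Theorem~\ref{th:main}) is that
\[
\wid_r\;\le\;\err_r\;\le\;4(r+1)^2\,\wid_r
\]
for every bounded causal kernel. In particular, this holds for every finite CTMDP under any fixed measurable timed positional policy, on a finite or infinite horizon. We assume no dwell time, stability or irreducibility. The reduced system is time-varying and depends on the policy. As a consequence, the impossibility of a reduction is always witnessed, up to a polynomial factor, by just $(r+1)^2$ probabilities (Corollary~\ref{cor:witness}).

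The proof uses a fixed point, so we also give two algorithms. Both take the probabilities on a finite grid as input. The first is a recursive Gaussian elimination (Theorem~\ref{th:elim}). The second combines it with semidefinite programming and returns order $r$ with error $O(r^9)\,\err_r$, up to an additive tolerance (Theorem~\ref{th:algo}). Our running times count real arithmetic operations and calls to a solver.

The factor in the main result cannot be lowered below $r/3$, even for reachability in a CTMC. Allowing order $O(r^2\log^2 2r)$ brings it down to $O(\sqrt{r\log 2r})$. For general kernels, and already for transient probabilities of CTMCs, no polynomial order improves on this by more than logarithmic factors (Corollary~\ref{cor:sqrt} and Theorem~\ref{th:lower}).

\medskip
The model for these results is the theorem of Adamjan, Arov and Krein \cite{AAK}, developed for model reduction by Glover \cite{Glover} and for time-varying systems by Dewilde and van der Veen \cite{DV}. It gives the analogous statement with factor one when the tables are measured in the spectral norm. Balanced truncation of time-varying systems \cite{LB,SR} also works in a Hilbert space norm. Verification needs entrywise error, and an $N\times N$ table with entries of size $\varepsilon$ can have spectral norm $N\varepsilon$.

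In the entrywise norm, Goreinov and Tyrtyshnikov \cite{GT} treat a single matrix. With $N$ cuts, recursive bisection as in hierarchical matrices \cite{Hackbusch} gives error $\wid_r$ at order $O(r\log N)$. For the more general format of tensor trains, Savostyanov \cite{Sav} keeps the rank at the price of a quasi-optimality factor $(2r+\kappa r+1)^{\lceil\log_2N\rceil}(r+1)^2$, where $\kappa$ is a condition number. Both bounds diverge with $N$. We know of no earlier entrywise bound for time-varying systems in which the order and the factor depend only on $r$. Tools borrowed from other work are credited where they are used.

\section{Continuous-Time Markov Chains and Reduced Models}

A CTMC is given by a finite set of states and a generator matrix $Q$, which has non-negative off-diagonal entries and zero row sums. For reachability, two states $\good$ and $\bad$ are absorbing. Let $A$ be the block of $Q$ on the other $m$ states, and let $\beta\in\R^m$ contain their rates into $\good$.

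We write $\I$ for an identity matrix, $\one(j)$ for the $j$th unit vector, and $|U|$ for the entrywise absolute value of $U$. The norm $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\mx{\cdot}$ is the supremum of the absolute values of the entries. Throughout, $r\ge1$. The next definition covers CTMCs and CTMDPs at once.

\begin{definition}
A (bounded causal) \emph{kernel} $K$ consists of a set of \emph{starts} $j$ with times $s_j\in\R$, a set of \emph{queries} $i$ with times $t_i\in\R$, and a bounded family of reals $K(i,j)$, given whenever $s_j\le t_i$. Its \emph{Hankel block} at $\tau\in\R$ is the matrix
\[
H_\tau=\big[K(i,j)\big]_{s_j\le\tau\le t_i}.
\]
The kernel is \emph{finite} if it has finitely many starts and queries.
\end{definition}

\begin{definition}
A kernel $\bar K$ has \emph{order $r$} if
\[
\bar K(i,j)=c_i^T\Psi(t_i,s_j)\,b_j
\]
for vectors $b_j,c_i\in\R^r$ and $r\times r$ matrices with $\Psi(t,t)=\I$ and $\Psi(t,\tau)\Psi(\tau,s)=\Psi(t,s)$ for $s\le\tau\le t$. The \emph{optimal error} and the \emph{Hankel width} of $K$ are
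\[
\err_r(K)=\inf_{\bar K\text{ of order }r}\mx{K-\bar K},
\qquad
\wid_r(K)=\sup_\tau\ \inf_{\operatorname{rank}L\le r}\mx{H_\tau-L}.
\]
\end{definition}

Thus a start loads the state $b_j$, the state evolves linearly, and a query reads it through $c_i$. Linear differential equations and switched systems with linear resets are special cases. A kernel of order $r$ also has every larger order, and orders add under sums. The first part of the following proposition is classical realisation theory \cite{DV}.

\begin{proposition}\label{prop:basic}
\emph{(i)} A kernel has order $r$ if and only if all its Hankel blocks have rank at most $r$. In particular, $\wid_r(K)\le\err_r(K)$.
\emph{(ii)} The infimum $\err_r(K)$ is attained, and it is the supremum of $\err_r(K')$ over the finite subkernels $K'$ of $K$.
\end{proposition}
\begin{proof}
(i) For a kernel of order $r$, the block $H_\tau$ has entries $c_i^T\Psi(t_i,\tau)\Psi(\tau,s_j)b_j$, so it factors through $\R^r$. Conversely, let $\mathcal X_\tau$ be the column space of $H_\tau$. Deleting rows maps $\mathcal X_s$ into $\mathcal X_t$ for $s\le t$, and these maps compose. Embed each $\mathcal X_\tau$ in $\R^r$ and fix a left inverse of the embedding. This defines $\Psi(t,s)$ for $s<t$. Let $b_j$ represent column $j$, and let $c_i$ represent evaluation at row $i$.

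(ii) Let $\varepsilon$ be the supremum over finite subkernels, so $\varepsilon\le\err_r(K)$. The kernels within $\varepsilon+1$ of $K$ form a compact set in the product topology. Consider the closed conditions that a given $(r+1)\times(r+1)$ minor of a Hankel block vanishes, and that a given entry is within $\varepsilon+1/p$ of that of $K$, for $p=1,2,\ldots$. Finitely many of them involve only a finite subkernel, and so can be met. Hence all can be met together.
\end{proof}

\section{Time-Bounded Reachability on CTMCs}\label{sec:ctmc}

\subsection{From Reachability to a Hankel Matrix}

In this section only, we make the following assumption. It holds once all states that cannot reach $\good$ have been merged into $\bad$.

\begin{assumption}\label{ass:stable}
The matrix $A$ is stable, that is, all its eigenvalues have negative real part.
\end{assumption}

Let the rows of $C_S$ select the initial states of interest. As in \cite{SSM}, their reachability probabilities at deadline $t$ are $C_SX(t)-C_SA^{-1}\beta$, where
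\[
\tfrac{d}{dt}X(t)=AX(t),\qquad X(0)=A^{-1}\beta .
\]
We keep the constant term and replace $X(t)$ by $P\bar X(t)$, where $\frac d{dt}\bar X=\bar A\bar X$ has at most $r$ variables.

Put $f(t)=C_SX(t)$. The associated kernel has a start for each $s\in\R$, a query for each row $l$ of $C_S$ and each $t\in\R$, and values $f_l(t-s)$. All its Hankel blocks equal the matrix $[f_l(t+s)]$, with rows $(l,t)$, columns $s$, and $t,s\ge0$. We write $\wid_r$ for its width. We also use the seminorm
\[
\|x\|_o=\sup_{t\ge0}\|C_Se^{At}x\|_\infty .
\]

\subsection{Projections with a Rank-One Defect}

We first build a reduced system with prescribed eigenvalues. The construction is the projection underlying the ADI iteration \cite{WP}, and the integral bound is that of \cite{BD,GCP}.

\begin{lemma}\label{lem:allpass}
Let $q$ be a real monic polynomial of degree $n\ge0$ with all roots in the open left half-plane. Put $B(z)=(-1)^nq(z)/q(-z)$ and $\varGamma=B(A)X(0)$. Under Assumption~\ref{ass:stable},
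\begin{equation}\label{eq:average}
\varGamma=X(0)-\int_0^\infty g(s)X(s)\,ds\qquad\text{for some $g$ with}\quad\int_0^\infty|g(s)|\,ds\le2n .
\end{equation}
Moreover, there are $\bar A$ with characteristic polynomial $q$, a vector $\bar X(0)$ and a matrix $P$ with
\begin{equation}\label{eq:defect}
X(0)-P\bar X(0)=\varGamma,\qquad AP-P\bar A=-\varGamma\bar X(0)^T,
\end{equation}
and $\|C_SX(t)-C_SP\bar X(t)\|_\infty\le(2n+1)\|\varGamma\|_o$ for all $t\ge0$.
\end{lemma}
\begin{proof}
For $n=0$, take the empty reduced system. Otherwise take a controllable pair $(\bar A,\bar b)$ with characteristic polynomial $q$, in coordinates where its controllability Gramian is $\I$. Then $\bar A+\bar A^T+\bar b\bar b^T=0$, so the Gramian of $(\bar A^T,\bar b)$ is $\I$ too. Put $g(s)=\bar b^Te^{\bar As}\bar b$. By Cauchy--Schwarz,
\[
\int_0^\infty|g(s)|\,ds=2\int_0^\infty\big|(e^{\bar A^Ts}\bar b)^Te^{\bar As}\bar b\big|\,ds\le2n .
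\]
For $\operatorname{Re}z<0$, the matrix determinant lemma gives
\[
1-\int_0^\infty e^{zs}g(s)\,ds=1+\bar b^T(z\I+\bar A)^{-1}\bar b=\frac{\det(z\I-\bar A^T)}{\det(z\I+\bar A)}=B(z).
\]
This proves \eqref{eq:average}.

Set $\bar X(0)=\bar b$ and $P=\int_0^\infty X(s)\bar X(s)^Tds$. Then $P\bar b=X(0)-\varGamma$ and $AP+P\bar A^T=-X(0)\bar b^T$. Substituting $\bar A^T=-\bar A-\bar b\bar b^T$ gives \eqref{eq:defect}. Hence $Y=X-P\bar X$ satisfies $\frac d{dt}Y=AY-g(t)\varGamma$ and $Y(0)=\varGamma$, so
\[
Y(t)=e^{At}\varGamma-\int_0^tg(s)e^{A(t-s)}\varGamma\,ds .
\]
Multiplying by $C_S$ gives the error bound.
\end{proof}

It remains to choose eigenvalues that make the mismatch $\varGamma$ small. We apply the Borsuk--Ulam theorem to a sphere of Blaschke products, an idea that Fisher and Micchelli \cite{FM} used for widths of classes of analytic functions.

\begin{theorem}\label{th:ctmc}
Under Assumption~\ref{ass:stable}, for every $\varepsilon>\wid_r$ there is a stable time-invariant system of order at most $r$ that satisfies \eqref{eq:defect} and
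\[
\sup_{t\ge0}\|C_SX(t)-C_SP\bar X(t)\|_\infty\le(2r+1)^2\varepsilon .
\]
No kernel of order $r$ approximates the associated kernel with error below $\wid_r$.
\end{theorem}
\begin{proof}
The last claim is Proposition~\ref{prop:basic}. Let $\mathcal Ox$ denote the bounded function $(l,t)\mapsto(C_Se^{At}x)_l$, whose supremum norm is $\|x\|_o$. The columns of the Hankel matrix are the functions $\mathcal OX(s)$. Hence there is a space $\mathcal E$ of bounded functions, of dimension at most $r$, with $\sup_s\operatorname{dist}(\mathcal OX(s),\mathcal E)<\varepsilon$. Distance to $\mathcal E$ is a seminorm. By \eqref{eq:average}, every $B$ of degree at most $r$ as in Lemma~\ref{lem:allpass} therefore satisfies
\begin{equation}\label{eq:near}
\operatorname{dist}\big(\mathcal OB(A)X(0),\mathcal E\big)<(2r+1)\varepsilon .
\end{equation}

Let $\Sigma$ be the boundary of the cube $[-1,1]^{r+1}$. The map $\zeta=(1+z)/(1-z)$ sends the open left half-plane onto the open unit disc. For $\theta=(\theta_0,\ldots,\theta_r)\in\Sigma$, run the Schur recursion
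\[
B_{r+1}=0,\qquad B_k=\frac{\theta_k+\zeta B_{k+1}}{1+\theta_k\zeta B_{k+1}},\quad k=r,\ldots,0 .
\]
By induction, $|B_k|\le1$ on the half-plane and no denominator vanishes there. So $B_0$ is analytic in $z$, jointly continuous in $(\theta,z)$, and odd in $\theta$. If $n$ is the first index with $|\theta_n|=1$, then $B_n=\theta_n$, and $B_0$ is a real Blaschke product of degree $n\le r$ in $\zeta$. Up to sign, it is thus a function $B$ as in Lemma~\ref{lem:allpass}. By Cauchy's formula, $\varGamma_\theta=B_0(A)X(0)$ is continuous and odd in $\theta$.

By \eqref{eq:near} and a partition of unity, there is a continuous $\psi:\Sigma\to\mathcal E$ with $\psi(\theta)$ within $(2r+1)\varepsilon$ of $\mathcal O\varGamma_\theta$. The odd map $\frac12(\psi(\theta)-\psi(-\theta))$ has the same property. Since $\Sigma$ is an $r$-sphere and $\dim\mathcal E\le r$, this map has a zero by the Borsuk--Ulam theorem. At that zero $\|\varGamma_\theta\|_o\le(2r+1)\varepsilon$, and Lemma~\ref{lem:allpass} completes the proof.
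\end{proof}

\begin{remark}
If $A+\kappa\I$ is stable, the same proof applies to $e^{\kappa t}X(t)$. It gives a decaying bound $(2r+1)^2\varepsilon e^{-\kappa t}$, of the form used in \cite{SSM}, for every $\varepsilon$ above the width of $e^{\kappa t}f(t)$.
\end{remark}

\begin{example}
Let each of $m$ states move directly to $\good$, with distinct rates in $[1,2]$, and let $C_S=\I$. If $AP=P\bar A$ and $r<m$, the range of $P$ is a proper invariant subspace of the diagonal matrix $A$. So $P$ has a zero row, and the error at $t=0$ is at least $1$. On the other hand, for $\lambda\in[1,2]$,
\[
\Big|e^{-\lambda t}-e^{-3t/2}\sum_{k<r}\frac{((3/2-\lambda)t)^k}{k!}\Big|\le\sum_{k\ge r}3^{-k}e^{-3t/2}\frac{(3t/2)^k}{k!}\le3^{-r}.
\]
Hence a system of order $r$ achieves error $3^{-r}$, for every $m$.
\end{example}

\section{Time-Bounded Reachability on CTMDPs}

\subsection{From Policies to Kernels}

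A CTMDP has a finite set of states and a finite set $\mathbf D$ of decision vectors, each with a generator $Q_d$. Let $\gamma$ bound all exit rates. A \emph{timed positional policy} is a measurable map $\pi:\R_{\ge0}\to\mathbf D$. Such policies suffice for optimal time bounded reachability \cite{RS}. Let $\Pi(s,t)$ be the transition matrix from time $s$ to time $t$ under $\pi$.

Fix a horizon $T\le\infty$, a family of initial distributions $\alpha$, and a family of target sets $G$. The kernel $K^\pi$ has starts $(\alpha,s)$, queries $(G,t)$, and values
\[
K^\pi\big((G,t),(\alpha,s)\big)=\alpha\,\Pi(s,t)\,\one_G,\qquad0\le s\le t\le T .
\]
For $G=\{\good\}$, this is the probability of reaching $\good$ in the window $[s,t]$. Other sets give transient probabilities.

Both ends of the window vary. This is needed for nested formulas on inhomogeneous chains, whose truth depends on the time of evaluation \cite{KM}. It is also what makes time-varying reduction a meaningful problem, since a single trajectory could simply be stored in the coefficients.

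We use a normal form for finite kernels. Number the starts $1,\ldots,N$ in order of time, breaking ties arbitrarily. Let $k(i)$ be the number of starts with $s_j\le t_i$, and discard the queries with $k(i)=0$. Now use $j$ and $k(i)$ as the times. The block $H_k$ has the columns $j\le k$ and the rows with $k(i)\ge k$. Every new block is a submatrix of an old one and conversely, so orders and widths are unchanged. We identify $\R^k$ with the vectors of $\R^N$ supported on the first $k$ coordinates. When a finite kernel is used as a matrix, its undefined entries are zero.

\subsection{Reduction without Dwell Time}

The following lemma is what stops errors from accumulating. For time-invariant systems, the $L^1$ norm of the impulse response is at most twice the sum of the Hankel singular values \cite{BD,GCP}. We extend the argument by measuring rows and columns with two separate clocks.

\begin{lemma}\label{lem:abs}
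If a finite kernel $U$ has order $n$ and $\|U\|_2\le1$, then $\big\||U|\big\|_2\le2n$.
\end{lemma}
\begin{proof}
It suffices to bound $x^T|U|y$ for unit vectors $x,y$ with positive entries. Sort the rows and the columns by time. Divide $[0,1)$ into consecutive intervals $I_i$ of lengths $x_i^2$, and also into consecutive intervals $J_j$ of lengths $y_j^2$. Put $\phi(u,v)=|U_{ij}|/(x_iy_j)$ on $I_i\times J_j$, and $\phi=0$ outside $[0,1)^2$. Then
\[
x^T|U|y=\iint\phi(u,v)\,du\,dv=\int_0^2\Big(\int\phi(u,\ell-u)\,du\Big)d\ell .
\]
Fix $\ell$. As $u$ increases, the row time of the cell containing $(u,\ell-u)$ does not decrease, and its column time does not increase. Let $\tau$ be the column time of the first cell on this line with $s_j\le t_i$; if there is none, the inner integral is zero. All cells on the line with $s_j\le t_i$ then belong to the one block $H_\tau$ of $U$.

This block has a singular value decomposition $\sum_{l\le n}\sigma_lp_lq_l^T$ with $\sigma_l\le1$. The step functions equal to $p_l(i)/x_i$ on $I_i$ and to $q_l(j)/y_j$ on $J_j$ have unit $L^2$ norm. By Cauchy--Schwarz, the inner integral is at most $\sum_l\sigma_l\le n$.
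\end{proof}

To prove the main theorem, we give each start a weight and run a lossless filter that keeps $r$ directions at every cut. Lemma~\ref{lem:abs} bounds a weighted average of the resulting errors. We then choose the weights so that the bound holds for each start separately.

\begin{theorem}\label{th:main}
Every kernel $K$ satisfies
\[
\wid_r(K)\le\err_r(K)\le4(r+1)^2\,\wid_r(K).
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:basic}, it suffices to prove the upper bound for a finite kernel in normal form. Fix $\varepsilon>\wid_r(K)$. For each $k$, choose a product $F_kC_k$ with inner dimension $r$ and $\mx{H_k-F_kC_k}\le\varepsilon$. Scale it so that the rows of $F_k$ have Euclidean norm at most one, and pad $C_k$ with zero columns to size $r\times N$. Then
\begin{equation}\label{eq:local}
|K(i,\cdot)a|\le\varepsilon\|a\|_1+\|C_ka\|_2\qquad\text{whenever }a\in\R^k\text{ and }k(i)\ge k .
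\end{equation}

\emph{The filter.} Fix $\eta>0$. Let $y\in\R^N$ have positive entries, and put $D=\diag(y)$. Starting from $V_0=0\in\R^{N\times r}$, define for $k=1,\ldots,N$
\begin{align*}
V_k^+&=[\,V_{k-1}\ \ \one(k)\,], & G_k&=C_kDV_k^+\in\R^{r\times(r+1)},\\
\Theta_k&=G_k^T(G_kG_k^T+\eta^2\I)^{-1/2}, & \Omega_k&=\eta\,(G_k^TG_k+\eta^2\I)^{-1/2},\\
V_k&=V_k^+\Theta_k\in\R^{N\times r}, & U_k&=V_k^+\Omega_k\in\R^{N\times(r+1)} .
\end{align*}
The columns of $V_k$ are kept and those of $U_k$ are discarded. They all lie in $\R^k$ and depend continuously on $y$. Since $\Theta_k\Theta_k^T+\Omega_k\Omega_k^T=\I$, induction gives
\begin{equation}\label{eq:lossless}
V_kV_k^T+\sum_{l\le k}U_lU_l^T=\sum_{j\le k}\one(j)\one(j)^T .
\end{equation}
We also have
\begin{equation}\label{eq:discard}
\|C_kDU_k\|_2=\|G_k\Omega_k\|_2\le\eta .
\end{equation}

Let $U=[\,U_1\ \cdots\ U_N\,]^T$, viewed as a kernel in which the rows coming from $U_k$ have time $k$. By \eqref{eq:lossless}, $\|U\|_2\le1$. For $l\ge k$, the columns of $V_l^+$ and $U_l$, truncated to their first $k$ coordinates, lie in the column space of $V_k^+$. Hence $U$ has order $r+1$. Lemma~\ref{lem:abs} gives $\||U|\|_2\le c:=2(r+1)$ for every $y$.

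\emph{The weights.} Fix $\theta\in(0,1)$. The map
\[
y\ \longmapsto\ \frac{1-\theta}{c^2}\,|U(y)|^T|U(y)|\,y+\frac{\theta}{\sqrt N}(1,\ldots,1)^T
\]
is continuous. It sends the non-empty compact convex set $\{y:\|y\|_2\le1,\ y_j\ge\theta/\sqrt N\text{ for all }j\}$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on. At this point,
\begin{equation}\label{eq:weights}
\big(|U|^T|U|y\big)_j\le\frac{c^2}{1-\theta}\,y_j\qquad\text{for all }j .
\end{equation}

\emph{The reduced kernel.} For $j\le k$, let $z_k(j)=V_k^T\one(j)/y_j\in\R^r$, and define
\[
\bar K(i,j)=K(i,\cdot)\,DV_{k(i)}\,z_{k(i)}(j).
\]
For $j<k$ we have $z_k(j)=\Theta_k^T\left[\begin{smallmatrix}z_{k-1}(j)\\0\end{smallmatrix}\right]$. This recursion is linear and its coefficients do not depend on $j$, so $\bar K$ has order $r$.

\emph{The error.} Let $u$ range over the columns of $U_1,\ldots,U_{k(i)}$. There are at most $(r+1)N$ of them, and $|u_j|\le1$. We obtain
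\begin{align*}
|K(i,j)-\bar K(i,j)|
&=\Big|\sum_u\big(K(i,\cdot)Du\big)\frac{u_j}{y_j}\Big| &&\text{(by \eqref{eq:lossless})}\\
&\le\sum_u\big(\varepsilon\,|u|^Ty+\eta\big)\frac{|u_j|}{y_j} &&\text{(by \eqref{eq:local} and \eqref{eq:discard})}\\
&\le\frac{c^2\varepsilon}{1-\theta}+\frac{\eta\,(r+1)N^{3/2}}{\theta} &&\text{(by \eqref{eq:weights} and $y_j\ge\theta/\sqrt N$).}
\end{align*}
The last expression therefore bounds $\err_r(K)$. Let first $\eta\to0$, then $\theta\to0$, and finally $\varepsilon\to\wid_r(K)$.
\end{proof}

\begin{corollary}\label{cor:ctmdp}
Consider a CTMDP with exit rates at most $\gamma$, a timed positional policy $\pi$, a horizon $T\le\infty$ and a step $h>0$. There is a system of order $r$, whose state and coefficients change only at multiples of $h$, that approximates $K^\pi$ with error at most $4(r+1)^2\wid_r(K^\pi)+2\gamma h$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} to the subkernel whose times are multiples of $h$, and round all other times down. Rounding preserves $s\le t$. A jump occurs in an interval of length $h$ with probability at most $\gamma h$, so rounding either end changes $K^\pi$ by at most $\gamma h$.
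\end{proof}

The optimal error is also determined by small tables. Let $\mathsf v_r(K)$ be the supremum, over all $(r+1)\times(r+1)$ submatrices of Hankel blocks, of the entrywise distance to a singular matrix. It is zero if there is no such submatrix.

\begin{corollary}\label{cor:witness}
Every kernel satisfies $\mathsf v_r(K)\le\err_r(K)\le4(r+1)^4\,\mathsf v_r(K)$.
\end{corollary}
\begin{proof}
Clearly $\mathsf v_r\le\wid_r$. For the upper bound we may take $K$ finite. We use the following theorem \cite{GT}. If $M(\mathcal I,\mathcal J)$ is invertible and has the largest absolute determinant among the $r\times r$ submatrices of $M$, then
\[
\mx{M-M(\cdot,\mathcal J)M(\mathcal I,\mathcal J)^{-1}M(\mathcal I,\cdot)}\le(r+1)^2\min_{\operatorname{rank}L\le r}\mx{M-L}.
\]
Choose such a submatrix in each block of rank above $r$, and apply the theorem to every matrix obtained from it by adding one row and one column. This gives $\wid_r\le(r+1)^2\mathsf v_r$, and Theorem~\ref{th:main} applies.
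\end{proof}

\subsection{Reduction by Elimination}

We turn to algorithms, for a finite kernel in normal form. For a CTMDP with a finite horizon and finitely many initial distributions, the grid of Corollary~\ref{cor:ctmdp} provides such a kernel.

The first algorithm organises cross approximation \cite{Bebendorf} along a tree of time intervals. As in Simon's factorisation forests \cite{Simon}, nodes may have many children, and the depth does not depend on the length of the input.

The \emph{triangle} of an integer interval $[a,b]$ is $\{(i,j):a\le j\le k(i)\le b\}$. To \emph{eliminate} a residual $R$ at a pivot $(i^*,j^*)$ on a set of pairs is to subtract $R(i,j^*)R(i^*,j)/R(i^*,j^*)$ from $R(i,j)$ on that set. A pair is \emph{large} if $|R(i,j)|>\delta$.

\begin{algo}[Reduction to a tolerance $\delta>0$]\label{alg:elim}
Call the following procedure with $R=K$ and $[a,b]=[1,N]$, and output the sum of all subtracted terms.
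\begin{enumerate}
\item Split $[a,b]$ into consecutive pieces from the left. For a piece that begins at $a'$, take a large pair in the triangle of $[a,b]$ with $j\le a'\le k(i)$ and $k(i)$ maximal. This pair is the pivot of the piece, and the piece ends at $k(i)$. If there is no such pair, the piece is $\{a'\}$ and has no pivot.
\item For every two consecutive pieces, consider the rectangle of pairs with $j$ in the first and $k(i)$ in the second. Eliminate on this rectangle at its large pairs until none is left.
\item For each piece with a pivot, eliminate at the pivot on the triangle of the piece, using the values that $R$ had before Step 2. Then call the procedure on the piece.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:elim}
On every finite kernel $K$, Algorithm~\ref{alg:elim} stops after polynomially many arithmetic operations, and its output is within $\delta$ of $K$. Suppose that $r,L\ge1$ are integers, $n=2rL$, and
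\begin{equation}\label{eq:elim}
2^L\ge4r\mx K/\delta,\qquad\wid_r(K)\le\delta/\sqrt{8n}.
\end{equation}
Then the output has order $n^2-1$.
\end{theorem}
\begin{proof}
A piece lies inside the interval $[j^*,k(i^*)]$ of its pivot, so Step 3 uses only entries in the triangle of $[a,b]$.

A \emph{chain} consists of the pivots of nested pieces leading from the root to some call, possibly followed by successive pivots of one rectangle in that call. Some $k$ satisfies $j\le k\le k(i)$ for all pivots $(i,j)$ of the chain. The rows and columns of a chain of length $p$ thus select a $p\times p$ matrix from the block $H_k$ of $K$. On this matrix the algorithm performs ordinary Gaussian elimination. Its determinant is the product of the pivot values, and so exceeds $\delta^p$ in absolute value. In particular its columns are distinct and $p\le N$. The calls at any one depth have disjoint intervals, so the algorithm stops after polynomially many operations.

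Suppose $(i,j)$ is large at the beginning of a call. If $k(i)$ lies beyond the piece containing $j$, then by maximality the next piece extends at least to $k(i)$. Hence every large pair lies in a rectangle of Step 2 or in the triangle of a piece, and that piece has a pivot. By induction from the leaves, the final residual has no large pair.

Now assume \eqref{eq:elim}, and take an $n\times n$ submatrix of a Hankel block. Its first $r$ singular values are at most $n\mx K$. By the Eckart--Young theorem, the squares of the others sum to at most $n^2\wid_r(K)^2$. Since $n-r\ge n/2$, their geometric mean is at most $\sqrt{2n}\,\wid_r(K)\le\delta/2$. The absolute determinant divided by $\delta^n$ is therefore at most
\[
\big(2n\mx K/\delta\big)^r\,2^{-n}\le(L2^L)^r4^{-rL}\le1 .
\]
So every chain has length at most $n-1$.

Fix $k$. A subtracted term contributes rank at most one to the $k$th block of the output. It contributes nothing unless $k$ lies in its piece, or in one of the two pieces of its rectangle. At depth $h$, with the root at depth $0$, this leaves at most one triangle term and two rectangles with at most $n-1-h$ terms each. The rank is at most $\sum_{h=0}^{n-2}\big(1+2(n-1-h)\big)=n^2-1$.
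\end{proof}

Applying the algorithm to the residual of Theorem~\ref{th:main} trades order for accuracy.

\begin{corollary}\label{cor:sqrt}
Let $n=4r\lceil\log_2(32r(r+1)^2)\rceil$. Every kernel satisfies $\err_{n^2+r}(K)\le\sqrt{8n}\,\wid_r(K)$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:basic} we may take $K$ finite. Put $w=\wid_r(K)$. Theorem~\ref{th:main} gives $\bar K$ of order $r$ with $\mx{K-\bar K}\le4(r+1)^2w$, which settles the case $w=0$. Otherwise, note that $\wid_{2r}(K-\bar K)\le w$, and apply Theorem~\ref{th:elim} to $K-\bar K$ with $2r$ in place of $r$ and $\delta=\sqrt{8n}\,w$.
\end{proof}

\subsection{Computing a Reduced Model of Order $r$}

To return from order $n^2$ to order $r$, we replace the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ by quadratic forms. The next lemma shows that one form serves all cuts.

\begin{lemma}\label{lem:sdp}
Let $G$ be a finite kernel of order $n$ with $\mx G\le1$ and rows $g_i^T$. There is $M\succeq0$ with diagonal entries at most $4n^2$ such that $(g_i^Ta)^2\le a^TMa$ for all $i$ and all $a\in\R^{k(i)}$.
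\end{lemma}
\begin{proof}
Minimising the largest diagonal entry of $M$ is a strictly feasible semidefinite program. By duality, its value is the maximum of $\sum_ig_i^TW_ig_i$ subject to
\[
W_i\succeq0\text{ is supported on }\R^{k(i)},\qquad\sum_iW_i\preceq\diag(y)^2,\qquad y\ge0,\quad\|y\|_2=1 .
\]
Take a feasible point and put $z_i=W_ig_i/(g_i^TW_ig_i)^{1/2}$, with $z_i=0$ if the denominator vanishes. Then $z_iz_i^T\preceq W_i$, and the objective equals $\sum_i(z_i^Tg_i)^2$.

Go through the starts and queries in order of time, taking start $k$ before the queries with $k(i)=k$. At any stage, let
\[
Z=\sum_{\text{past }j}y_j^2\,\one(j)\one(j)^T-\sum_{\text{past }i}z_iz_i^T\succeq0 .
\]
Let $\mathcal X$ be the span of the $g_i$ of the remaining queries, with seminorm $(f^TZf)^{1/2}$, modulo null vectors. The matrix $Z$ involves only past starts, so $\mathcal X$ is a Euclidean space of dimension at most $n$. Initially $\mathcal X=\{0\}$.

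At start $j$, the squared seminorm grows by $y_j^2f_j^2$. Hence $(f,y_jf_j)\mapsto f$ is an isometry from a subspace of $\mathcal X_{\rm old}\oplus\R$ onto $\mathcal X_{\rm new}$. Extend it by zero on the orthogonal complement. At query $i$, the squared seminorm falls by $(z_i^Tf)^2$. Send $f$ to the pair consisting of its orthogonal projection onto $\mathcal X_{\rm new}$, in the new seminorm, and the output $z_i^Tf$. This is a contraction from $\mathcal X_{\rm old}$ to $\mathcal X_{\rm new}\oplus\R$.

Together these maps form a system with one input per start and one output per query. Its input-output matrix $U$ is a kernel of order $n$ with $\|U\|_2\le1$. Under the inputs $y_jG(i,j)$, the state equals $g_i$ at every stage before query $i$. Therefore
\[
|z_i^Tg_i|=\Big|\sum_jU_{ij}\,y_j\,G(i,j)\Big|\le(|U|y)_i ,
\]
and Lemma~\ref{lem:abs} gives $\sum_i(z_i^Tg_i)^2\le4n^2$.
\end{proof}

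With quadratic forms available, we can use the indefinite inner products familiar from Hankel-norm approximation \cite{BH,DV}. By an \emph{efficient} procedure we mean one that uses polynomially many real arithmetic operations and solves polynomially many semidefinite or linear programs of polynomial size.

\begin{lemma}\label{lem:compress}
Given a finite kernel $F$ of order $n$ and a number $\delta>\wid_r(F)$, one can efficiently compute a kernel of order $r$ within $25n^4\delta$ of $F$.
\end{lemma}
\begin{proof}
From a finite set of vectors one can select, in polynomially many operations, a basis of their span in which all of them have coefficients in $[-2,2]$ \cite{AK}. Doing so for the rows and for the columns of each block of $F$ gives
\[
H_k=Y_kS_kX_k,\qquad\mx{X_k}\le2,\quad\mx{Y_k}\le2 .
\]
Here $S_k$ is an invertible submatrix of $H_k$ of size $\operatorname{rank}H_k\le n$. The rows of $X_k$ and the columns of $Y_k$ span the row and column spaces of $H_k$.

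For $l\ge k$, the rows of $X_l$, truncated to their first $k$ entries, lie in the row space of $H_k$. So the rows of all the $X_k/2$, those of $X_k/2$ having time $k$, form a kernel of order $n$. By Lemma~\ref{lem:sdp}, the following constraints on $M$ are strictly feasible:
\[
M\succ0,\qquad M_{jj}\le25n^2,\qquad\|X_ka\|_\infty^2\le a^TMa\quad(a\in\R^k,\ 1\le k\le N).
\]
They are linear matrix inequalities, one for each row of each $X_k$ in the last group. Transposing and reversing time, we likewise compute $W\succ0$, indexed by the queries, with $W_{ii}\le25n^2$ and $W_k\succeq yy^T$ for each column $y$ of $Y_k$. Here $W_k$ is the principal submatrix on the rows of $H_k$. For $a\in\R^k$, define
\[
\mu_k(a)=(H_ka)^TW_k^{-1}(H_ka),\qquad\nu_k(a)=n^4\delta^2\,a^TMa-\mu_k(a).
\]
The formula $v^TW_k^{-1}v=\max_z(2z^Tv-z^TW_kz)$ shows that $\mu_k\le\mu_{k-1}$ on $\R^{k-1}$. Hence $\nu_k\ge\nu_{k-1}$ there.

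Choose $L_k$ of rank at most $r$ with $\mx{S_k-L_k}<\delta$. If $a\ne0$ and $L_kX_ka=0$, then
\[
\mu_k(a)^{1/2}\le\|S_kX_ka\|_1\le n^2\mx{S_k-L_k}\|X_ka\|_\infty<n^2\delta\,(a^TMa)^{1/2}.
\]
So $\nu_k$ has at least $k-r$ positive eigenvalues.

We now build subspaces $\{0\}=\mathcal N_0\subseteq\mathcal N_1\subseteq\cdots$ such that $\nu_k$ is positive definite on $\mathcal N_k\subseteq\R^k$. The form $\nu_k$ is positive definite on $\mathcal N_{k-1}$. Diagonalise it on the $\nu_k$-orthogonal complement of $\mathcal N_{k-1}$ in $\R^k$, and add all positive directions. By Sylvester's law of inertia, $\dim\mathcal N_k\ge k-r$.

For $k=k(i)$ and $a\in\mathcal N_k$,
\[
|F(i,\cdot)a|\le W_{ii}^{1/2}\mu_k(a)^{1/2}\le5n\cdot n^2\delta\,(a^TMa)^{1/2}\le25n^4\delta\,\|a\|_1 .
\]
By linear programming duality, some row $\bar K(i,\cdot)$ within $25n^4\delta$ of $F(i,\cdot)$ vanishes on $\mathcal N_{k(i)}$, and a linear program finds it. The subspaces are nested, so the $k$th block of $\bar K$ vanishes on $\mathcal N_k$ and has rank at most $r$.
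\end{proof}

The loss in Lemma~\ref{lem:compress} is polynomial in the intermediate order, while that order is only polylogarithmic in the accuracy gained by elimination. Alternating the two therefore makes progress. Let $L$ be the least positive integer for which
\[
n=4rL,\qquad\Delta=1602\,n^8\qquad\text{satisfy}\qquad2^L\ge8r\Delta .
\]
Then $L=O(\log2r)$.

\begin{algo}[Reduction to order $r$, with tolerance $\eta$]\label{alg:main}
Set $\bar K=0$. While $E:=\mx{K-\bar K}>\eta$, perform the following round. On stopping, return $\bar K$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:elim} on $K-\bar K$ with $\delta=E/\Delta$. Let $F$ be the sum of its output and $\bar K$.
\item Run the procedure of Lemma~\ref{lem:compress} on $F$, with $2n^2$ and $2\delta$ in place of $n$ and $\delta$.
\item If this gives a kernel of order $r$ within $E/2$ of $K$, make it the new $\bar K$. Otherwise stop.
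\end{enumerate}
\end{algo}

\begin{theorem}\label{th:algo}
Let $K$ be a finite kernel with $\mx K\le1$, and let $0<\eta<1$. Algorithm~\ref{alg:main} performs $O(\log(2/\eta))$ efficient rounds. It returns a kernel of order $r$ with
\[
\mx{K-\bar K}\le\max\{\eta,\ c\,r^9\,\wid_r(K)\}\le\max\{\eta,\ c\,r^9\,\err_r(K)\},
\]
where $c$ is an absolute constant.
\end{theorem}
\begin{proof}
Every round except possibly the last halves $E$, which bounds their number. Put $w=\wid_r(K)$. We claim that a round succeeds whenever $w\le\delta/\sqrt{8n}$.

Since $\wid_{2r}(K-\bar K)\le w$, condition \eqref{eq:elim} then holds for $K-\bar K$ with $2r$ in place of $r$. So $F$ has order $n^2+r\le2n^2$ and is within $\delta$ of $K$. Hence $\wid_r(F)\le w+\delta<2\delta$. By Lemma~\ref{lem:compress}, Step 2 gives a kernel of order $r$ whose distance to $K$ is at most
\[
\delta+25(2n^2)^4\cdot2\delta\le801\,n^8\delta=E/2 .
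\]
This proves the claim. On stopping, either $E\le\eta$ or $E<\Delta\sqrt{8n}\,w$. Finally, $\Delta\sqrt{8n}=O((r\log2r)^{17/2})=O(r^9)$.
\end{proof}

\section{Worst-Case Examples}

We show that the dependence on $r$ cannot be removed. Our examples are CTMCs, that is, CTMDPs with a single decision vector, and they have widely separated rates. Such rates also appear in Feron's example on the conservatism of quadratic bounds; see \cite[Example 2]{AKCF}. Put $\lambda_0=0$ and $\lambda_l=\Lambda^{3l-1}$ for $l\ge1$, where $\Lambda$ is large.

\begin{lemma}\label{lem:scales}
Let $c_0,\ldots,c_q$ be reals with $|c_l|\ge c>0$. Let $K_\Lambda$ be the kernel with values $\sum_{l=0}^qc_le^{-\lambda_l(t-s)}$ for $0\le s\le t$. Then $\liminf_{\Lambda\to\infty}\err_q(K_\Lambda)\ge c/2$.
\end{lemma}
\begin{proof}
Consider the tree of words $u=(u_1,\ldots,u_l)$ of positive integers, with $0\le l\le q$. Put
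\[
s_u=\sum_{h\le l}u_h\Lambda^{2-3h},\qquad t_u=s_u+\Lambda^{-3l},\qquad g_l=c_0+\cdots+c_l .
\]
Any two of these times are in a fixed order for large $\Lambda$, and we compare them in that order. The intervals $[s_v,t_v]$ of the children of a word are disjoint, increasing, and contained in the interval of the parent. For words of length $l$, we have $K_\Lambda(t_v,s_v)\to g_l$, and $K_\Lambda(t_{v'},s_v)\to g_{l-1}$ if $v<v'$ are siblings.

Suppose that, along a sequence $\Lambda\to\infty$, there are kernels of order $q$ with error at most $c'<c/2$. Pass to a subsequence along which their values at each $(t_{u'},s_u)$ with $s_u\le t_{u'}$ converge, to $\bar K(u',u)$ say. These limits are uniformly bounded. Let $M_u$ be the matrix of limits whose rows have time at least $t_u$ and whose columns have time at most $s_u$. Minors pass to the limit, so $\operatorname{rank}M_u\le q$. At the root the rank is at least one, since $|g_0|>c'$. The matrix of a child contains that of its parent.

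Suppose that $u$ has length $l-1<q$ and that all its children have the same rank as $u$. Choose an invertible submatrix $\bar K(\mathcal I,\mathcal J)$ of $M_u$ of that rank. For children $v\le v'$, the entry $(v',v)$ belongs to $M_v$, so
\[
\bar K(v',v)=\bar K(v',\mathcal J)\,\bar K(\mathcal I,\mathcal J)^{-1}\bar K(\mathcal I,v).
\]
There are infinitely many children, so we can choose $v<v'$ with $\bar K(\mathcal I,v)$ and $\bar K(\mathcal I,v')$ arbitrarily close. Then $\bar K(v',v)$ and $\bar K(v',v')$ are arbitrarily close. But they lie within $c'$ of $g_{l-1}$ and $g_l$ respectively, and so differ by at least $c-2c'$.

Hence some child has larger rank than $u$. Following such children from the root leads to rank at least $q+1$, a contradiction.
\end{proof}

\begin{theorem}\label{th:lower}
\emph{(i)} For every $r\ge1$, there is a CTMC with $r$ transient states and an initial distribution whose reachability kernel satisfies $\err_r\ge1/(3r)$ and $\wid_r\le1/r^2$.

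\emph{(ii)} For all $r\ge1$ and $q\ge2$, there is a CTMC with $q+1$ states, an initial state and a target set whose kernel of transient probabilities satisfies $\err_q\ge1/3$ and $\wid_r=O\big((\log q)^{3/2}/\sqrt r\big)$.
\end{theorem}
\begin{proof}
(i) Start uniformly on $\{1,\ldots,r\}$, and let state $l$ move to $\good$ with rate $\lambda_l$. With $\phi(t)=(e^{-\lambda_lt})_{l=1}^r$, the block $H_\tau$ has entries $1-\phi(t-\tau)^T\phi(\tau-s)/r$. Lemma~\ref{lem:scales} gives $\err_r\ge1/(3r)$ for large $\Lambda$.

Let $v_l=(-1)^l$. Inserting the projection $\I-vv^T/r$ between the two factors gives a matrix of rank at most $r$. The entries of $\phi(t)$ are non-increasing and lie in $[0,1]$, so $|v^T\phi(t)|\le1$. Hence each entry of $H_\tau$ changes by at most $1/r^2$.

(ii) Start in state $q$, let state $l\ge1$ move to $l-1$ with rate $\lambda_l$, and let the target be the set of even states. As $\Lambda\to\infty$, the probability that the state is at least $l$ at time $t$ differs from $e^{-\lambda_lt}$ by $o(1)$, uniformly in $t$. Both $\err_q$ and $\wid_r$ are $1$-Lipschitz in $\mx\cdot$. So it suffices to consider $K_\Lambda$ with $c_l=(-1)^l$, for which Lemma~\ref{lem:scales} gives $\err_q\ge1/2-o(1)$.

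The vector $(e^{-\lambda_lt})_{l=0}^q$ is a convex combination of the indicator vectors of the sets $\{0,\ldots,a\}$. Hence each Hankel block equals $S_1MS_2^T$, where the rows of $S_1$ and $S_2$ are probability vectors and
\[
M(a,b)=g_a\,[a<b]+g_a\,[a=b]+g_b\,[b<a],\qquad0\le a,b\le q .
\]
Here $g_a=\sum_{l\le a}(-1)^l\in\{0,1\}$. Splitting according to the first binary digit where $a$ and $b$ differ writes $[a<b]$ as an inner product of $0/1$ vectors with $O(\log q)$ ones. So $M(a,b)=\xi_a^T\zeta_b$ for vectors of squared norm $O(\log q)$.

By the Johnson--Lindenstrauss lemma \cite{JL}, any $p\ge2$ vectors can be mapped to $\R^r$ so that their inner products change by $O(\sqrt{(\log p)/r})$ times their largest squared norm. Thus $M$ is within $O((\log q)^{3/2}/\sqrt r)$ of rank $r$. Multiplying by $S_1$ and $S_2^T$ does not increase the entrywise error.
\end{proof}

Part (i) shows that the factor in Theorem~\ref{th:main} must be at least $r/3$. Part (ii), with $q$ any fixed polynomial in $r$, shows that the factor in Corollary~\ref{cor:sqrt} is optimal up to $O(\log^2 2r)$ among all polynomial bounds on the order.

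\section{Discussions}

We have shown that the best uniform error of a linear time-varying reduction is determined, up to a factor $4(r+1)^2$, by looking at one cut at a time. For a CTMDP under a fixed policy, errors made at different switches therefore need not accumulate, however often the policy switches. For a stable CTMC, time variation improves the error by at most $(2r+1)^2$.

Several questions remain. At order exactly $r$, the worst factor lies between $r/3$ and $4(r+1)^2$. Our algorithms read the table of probabilities, so they compress a model that has already been solved on a grid, and we have not analysed their bit complexity. They return time-varying systems even for a CTMC, since our proof of Theorem~\ref{th:ctmc} gives no efficient procedure. Finally, the reduced system depends on the policy and may change between its switches. We make no claim about one reduced system serving all policies, or about policy synthesis.

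\end{document}
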